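# Optimal approximation of a linear operator by local schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded linear operator between real Hilbert spaces is to be approximated on the unit ball, from finitely many linear data, by a combination of finitely many given elements. Each coefficient may depend only on a prescribed subset of the data, its stencil.

It is shown that, whatever the stencils, the worst-case error of the best linear scheme is at most $K=1.2932\ldots$ times that of any nonlinear scheme. The constant $K$ is given explicitly and cannot be lowered. It is also the best constant, valid in all dimensions, in the bound for the Cheeger constant of an ellipsoid by the sum of the reciprocals of its semi-axes.

Linear schemes are exactly optimal for all problems with given stencils if and only if the stencils are nested. When the given elements are orthonormal, a measurable scheme in which each coefficient reads $q$ adaptively chosen data can be replaced, with a constant loss in the error, by a linear scheme which reads $O(q^2)$ data per coefficient on average. The exponent 2 cannot be lowered below $8/7$.

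## 1. Introduction

Weinberger [17] describes a finite computation for a linear problem by three operators. The operator $S$ from a Hilbert space $B$ to a Hilbert space $\Sigma$ solves the problem. The operator $N$ extracts $n$ numbers $\nu=Nu$ from the unknown element $u$, and the operator $M$ turns $m$ computed coefficients into an element of $\Sigma$. A scheme is a rule $a(\nu)$ for the coefficients, and its error is
$$D[a]=\sup\{\|Su-Ma(Nu)\|:\ \|u\|\le 1\}.$$

A central question of [17] is whether the best rule is linear. The rule which is best for each separate $\nu$ is in general nonlinear. However, the minimum of $D[a]$ is always attained by a matrix. This follows from results of Weinberger [16] and of Micchelli and Rivlin [10], in a line of work which begins with Golomb and Weinberger [7]. The optimal matrices were described by Davis, Kahan, and Weinberger [5]; see also Parrott [11].

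These matrices are in general full. In a difference or finite volume scheme, on the other hand, each coefficient is computed from a few of the data, and the rule for doing so is often nonlinear even when the problem is linear. We ask how much such a nonlinear rule can gain over a linear rule with the same stencils.

For nested stencils, Arveson's distance formula [1] shows that nothing is gained. Arbitrary stencils have been studied in the theory of team decisions. Radner [12] proved that linear rules are optimal for the mean square error when $u$ is Gaussian. The result closest to ours is that of Gattami, Bernhardsson, and Rantzer [6], who proved that linear rules minimize the supremum of $\|Su-Ma(Nu)\|/\|u\|$ over all $u\ne0$. That criterion agrees with $D[a]$ for positively homogeneous schemes, but it does not let a scheme use the known bound on $\|u\|$.

We shall see that this bound can be used, and we shall find exactly how much it is worth. For $0<t<1$ let
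$$J(t)=\int_0^{\pi/2}\frac{\cos\theta\,d\theta}{1-t\cos\theta}=\frac1t\left(\frac{\arccos(-t)}{\sqrt{1-t^2}}-\frac\pi2\right),$$
and put
$$K=\max_{0<t<1}\,\bigl(t^2+J(t)^{-2}\bigr)^{-1/2}=1.2932\ldots\tag{1.1}$$
Our main theorem states that, over all problems in real Hilbert spaces and all choices of stencils, the supremum of the ratio of the best linear error to the best nonlinear error is $K$.

In Section 2 the question is shown to be equivalent to an isoperimetric problem for ellipsoids. That problem is solved in Section 3. In Section 4 we prove that nested stencils are the only ones for which the ratio is always 1.

Section 5 concerns schemes which choose their stencils as they read the data. When all coefficients share the same data, it is classical that such adaption does not help in the present setting; the argument goes back to Bakhvalov [2]. We show that when each coefficient makes its own choices, and the interpolating elements are orthonormal, adaption can be removed at a quadratic cost. An example in Section 6 shows that a polynomial cost is unavoidable. The exact exponent is not determined here.

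## 2. Formulation of the problem

Let $B$ and $\Sigma$ be real Hilbert spaces, and let $E_n$ denote Euclidean space. A *problem* consists of a bounded linear operator $S:B\to\Sigma$, a bounded linear operator $N$ from $B$ onto $E_n$, and a linear injection $M:E_m\to\Sigma$. We write $Ma=\sum a_im_i$.

The *stencils* are subsets $T_1,\dots,T_m$ of $\{1,\dots,n\}$. A *scheme* is any map $a:E_n\to E_m$ such that $a_i(\nu)$ depends only on the $\nu_j$ with $j\in T_i$. It need not be continuous or measurable. The linear schemes form the space $\mathcal A$ of matrices with $A_{ij}=0$ for $j\notin T_i$. We compare
$$D_{\rm opt}=\inf_a D[a]\qquad\text{and}\qquad D_{\rm lin}=\min_{A\in\mathcal A}\|S-MAN\|.$$

Call $\varphi$ a *test density* on $E_d$ if it is a probability density of class $W^{1,1}(E_d)$ which vanishes outside the unit ball. For a diagonal matrix $\sigma$ with positive entries $\sigma_1,\dots,\sigma_d$, let
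$$h(\sigma)=\inf_\varphi\int|\sigma\nabla\varphi|\,dx,\tag{2.1}$$
where $\varphi$ ranges over the test densities. By a change of variables and the coarea formula, $h(\sigma)$ is the Cheeger constant [3] of the ellipsoid with semi-axes $1/\sigma_j$, that is, the infimum of the ratio of perimeter to volume among its subsets.

The following two lemmas show that the supremum of $D_{\rm lin}/D_{\rm opt}$ equals that of $h(\sigma)/\operatorname{tr}\sigma$. They rest on the duality between perimeters and bounded vector fields, for which see Strang [14].

**LEMMA 2.1.** *If $h(\sigma)\le c\operatorname{tr}\sigma$ for all $d$ and $\sigma$, then $D_{\rm lin}\le c\,D_{\rm opt}$ for every problem and all stencils.*

*Proof.* We first show that smooth schemes suffice. Choose a smooth $\chi\ge0$ with support in $[-1,1]$ whose integer translates sum to 1. Given a scheme $a$, set
$$a^\varepsilon(\nu)=\sum_{l\in\mathbb Z^n}a(\varepsilon l)\prod_{j=1}^n\chi(\nu_j/\varepsilon-l_j).$$
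This is a smooth scheme with the same stencils. Since $N$ is onto, $a^\varepsilon(Nu)$ is a convex combination of values $a(Nu')$ with $\|u'-u\|\le C\varepsilon$, where $C$ depends only on $N$. Hence the error of $a^\varepsilon$ on the ball of radius $1-C\varepsilon$ is at most $D[a]+C\varepsilon\|S\|$. A dilation gives a smooth scheme with error at most $D[a]+O(\varepsilon)$.

Now let $a$ be smooth, and suppose first that $B$ and $\Sigma$ are finite-dimensional and that $D_{\rm lin}>0$. The trace norm is dual to the operator norm. By the Hahn–Banach theorem and the singular value decomposition, there are orthonormal systems $e_j\in B$ and $e_j'\in\Sigma$, and positive numbers $\sigma_j$ with sum 1, such that
$$\sum_{j=1}^d\sigma_j\bigl((S-MAN)e_j,e'_j\bigr)=D_{\rm lin}\qquad\text{for all }A\in\mathcal A.$$
For $u=\sum x_je_j$ put $f_j(x)=(Su-Ma(Nu),e_j')$. Then $|f|\le D[a]$ on the unit ball. The Jacobian matrix of $a$ lies in $\mathcal A$ at every point, so $\sum\sigma_j\partial_jf_j=D_{\rm lin}$. For every test density,
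$$D_{\rm lin}=-\int f\cdot\sigma\nabla\varphi\,dx\le D[a]\int|\sigma\nabla\varphi|\,dx .$$
Thus $D_{\rm lin}\le cD[a]$.

In the general case, compress the problem to finite-dimensional subspaces of $B$ and $\Sigma$ which contain the ranges of $N^*$ and $M$. The matrices $A\in\mathcal A$ whose compressed error is at most $cD[a]$ form a nonempty compact set, which shrinks as the subspaces grow. A matrix common to all these sets satisfies $\|S-MAN\|\le cD[a]$. ∎

**LEMMA 2.2.** *Let $d\ge2$. For every $\sigma$ and every $\eta>0$ there is a finite-dimensional problem with $n=m$ and $T_i=\{i\}$ such that*
$$D_{\rm lin}=1,\qquad D_{\rm opt}\le \frac{\operatorname{tr}\sigma}{h(\sigma)}+\eta .$$

*Proof.* Let $\mathcal R$ be the linear span of the vector fields $v\cos(\xi\cdot x)$ and $v\sin(\xi\cdot x)$, where $v,\xi\in E_d$ and $v\cdot\sigma\xi=0$. Let $\delta$ be the distance from the field $x$ to $\mathcal R$ in the maximum norm on the closed unit ball. We claim that $\delta\le\operatorname{tr}\sigma/h(\sigma)$.

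If $\delta>0$, there is a vector measure $\mu$ on the ball, of total variation 1, which annihilates $\mathcal R$ and has $\int x\cdot d\mu=\delta$. Its Fourier transform at $\xi$ is a multiple of $\sigma\xi$, so $\sigma^{-1}\mu$ has zero curl. The convolution of $\mu$ with an even mollifier of radius $\varepsilon$ therefore has the form $-\sigma\nabla\varphi$. Since $d\ge2$, we may take $\varphi=0$ for $|x|\ge1+\varepsilon$. Applying (2.1) to a dilation of $|\varphi|$, we obtain
$$\delta=-\int x\cdot\sigma\nabla\varphi\,dx=\operatorname{tr}\sigma\int\varphi\,dx\le(1+\varepsilon)\frac{\operatorname{tr}\sigma}{h(\sigma)}.$$
This proves the claim.

Choose a sum $\sum_{i=1}^m v_ig_i(\xi_i\cdot x)$ within $\delta+\eta/2$ of $x$, where each $g_i$ is a sine or a cosine and $v_i\cdot\sigma\xi_i=0$. Let $B=\Sigma=E_d\oplus E_m$ and
$$S(x,z)=(x,0),\qquad (N(x,z))_i=\xi_i\cdot x+\varepsilon z_i,\qquad Ma=\Bigl(\sum a_iv_i,\ \varepsilon a\Bigr).$$
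Then $N$ is onto and $M$ is injective. For small $\varepsilon$ the scheme $a_i=g_i(\nu_i)$ has error at most $\delta+\eta$.

For a linear scheme $a_i=\alpha_i\nu_i$, the compression of $S-MAN$ to $E_d$ is $Z=I-\sum\alpha_iv_i\xi_i^{T}$. Since $\operatorname{tr}(\sigma Z)=\operatorname{tr}\sigma$, we have $\|Z\|\ge1$. The zero scheme has error 1, so $D_{\rm lin}=1$. ∎

## 3. The main theorem

**THEOREM 3.1.** *For every problem in real Hilbert spaces and every choice of stencils,*
$$D_{\rm lin}\le K\,D_{\rm opt},$$
*where $K$ is given by (1.1). No smaller constant has this property, even for finite-dimensional problems in which each stencil has one element.*

By Lemmas 2.1 and 2.2, this follows from the next theorem.

**THEOREM 3.2.** *The supremum of $h(\sigma)/\operatorname{tr}\sigma$ over all dimensions and all $\sigma$ is $K$. It is approached by the matrices $\operatorname{diag}(p,\tau/k,\dots,\tau/k)$ of order $k+1$, for suitable fixed $p$ and $\tau$, as $k\to\infty$.*

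The rest of this section is devoted to the proof. We use the function
$$X_t(\theta)=\int_0^\theta\frac{\cos s\,ds}{1-t\cos s},\qquad|\theta|\le\pi/2,$$
which increases from $-J(t)$ to $J(t)$.

The function $t^2+J^{-2}$ tends to 1 at both ends of $(0,1)$. Since $J(1/2)=8\pi/\sqrt{27}-\pi=1.69520\ldots$, the maximum in (1.1) is attained, and
$$K^2>1.672>5/3.\tag{3.1}$$

### The lower bound

Let $t_*$ give the maximum in (1.1), so that $J'=tJ^3$ at $t_*$. Put $p=K/J(t_*)^2$ and $\tau=Kt_*^2$. Then $p+\tau=1/K$. The function $p^2J(t)^2+\tau^2/t^2$ is convex, and at $t_*$ it has value 1 and derivative 0. Hence it is at least 1 on $(0,1)$.

Choose $t_1\in(\tau,1)$ with $pJ(t_1)\ge1$, and let $t(r)=\min(\tau/r,t_1)$. It follows that
$$pJ(t(r))\ge\sqrt{1-r^2}\qquad(0\le r\le1).$$
Write the points of the unit ball of $E_{k+1}$ as $(x,y)$, with $x$ real and $r=|y|$. For $0<\varepsilon<1$ we can define $\theta(x,r)$ by
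$$X_{t(r)}(\theta)=(1-\varepsilon)x/p .$$
This function stays away from $\pm\pi/2$. It is therefore Lipschitz, and it does not depend on $k$. The Lipschitz field
$$f=\Bigl(\sin\theta,\ \frac{y\cos\theta}{\max(r,\tau)}\Bigr)$$
has $|f|\le1$, and
$$p\,\partial_x\sin\theta=(1-\varepsilon)\bigl(1-t(r)\cos\theta\bigr),\qquad \frac\tau k\operatorname{div}_y\frac{y\cos\theta}{\max(r,\tau)}\ge t(r)\cos\theta-\frac{C_\varepsilon}k .$$
For $\sigma=\operatorname{diag}(p,\tau/k,\dots,\tau/k)$ we conclude that $\sum\sigma_j\partial_jf_j\ge1-\varepsilon-C_\varepsilon/k$. Integration against a test density gives $h(\sigma)\ge1-\varepsilon-C_\varepsilon/k$. Since $\operatorname{tr}\sigma=1/K$, the lower limit of $h(\sigma)/\operatorname{tr}\sigma$ as $k\to\infty$ is at least $K$.

### The upper bound

Fix $\bar K>K$ and order the entries so that $\sigma_1\ge\dots\ge\sigma_d$. We shall build a test density one variable at a time.

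A *pair* on $E_k$ consists of a test density $\varphi$ and a probability density $w$ which is positive almost everywhere on $\{\varphi>0\}$. For functions which vanish where $\varphi$ does, let
$$(f,g)_w=\int \frac{fg}{w}\,dx,\qquad\|f\|_w^2=(f,f)_w .$$
We write $\varphi^\sharp=\operatorname{div}(x\varphi)$. A pair on $E_k$ is called *good at level $z$* if
$$\|\varphi\|_w\le\bar K,\qquad \Bigl(\sum_{j\le k}\sigma_j^2\|\partial_j\varphi\|_w^2\Bigr)^{1/2}\le\bar K\sum_{j\le k}\sigma_j,\qquad\|z\varphi-\varphi^\sharp\|_w\le\bar K(z-0.65).\tag{3.2}$$
By the triangle inequality, it is then good at every higher level.

By Schwarz's inequality $\int|f|\le\|f\|_w$. Hence a good pair on $E_d$ gives $h(\sigma)\le\bar K\operatorname{tr}\sigma$, and it suffices to find one. The first and third conditions in (3.2) are there to carry the induction.

We begin with pairs on the line. Put
$$G(t)=J+tJ'=\frac{1+t(tJ+\pi/2)}{1-t^2},$$
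$$I_0=\frac{G-J}{t^2G},\qquad I_1=\frac{J^3}{G},\qquad C=\frac1{1-t}\Bigl(1-\frac{G-2J+1}{t^2G}\Bigr),\tag{3.3}$$
$$Q(z)=(z-1)^2I_0+2(z-1)C+I_1 .$$

**LEMMA 3.1.** *For every $t\in(0,1)$ and $\varepsilon>0$ there is a pair on $E_1$ such that*
$$\|\varphi\|_w^2\le(1+\varepsilon)I_0,\qquad\|\varphi'\|_w^2\le(1+\varepsilon)I_1,\qquad\|z\varphi-\varphi^\sharp\|_w^2\le(1+\varepsilon)Q(z)\quad(z\ge1).$$

*Proof.* Let $G_j=\int_0^{\pi/2}\cos^j\theta\,(1-t\cos\theta)^{-2}d\theta$. Then
$$G_1=G,\qquad tG_2=G-J,\qquad t^2G_3=G-2J+1,\qquad tG_0=G-1 .$$
The first three identities follow from $G_2=J'$, $G_1-tG_2=J$ and $G_2-tG_3=(J-1)/t$. The last follows by integrating the derivative of $\sin\theta/(1-t\cos\theta)$.

Parametrize $(-1,1)$ by $x=X_t(\theta)/J$, and set
$$\varphi=\frac{J}{2G(1-t\cos\theta)},\qquad w=\frac{t\varphi}{\cos\theta}.$$
Then $\varphi'=-tJ\varphi\tan\theta$ and $w^2=t^2\varphi^2+\varphi'^2/J^2$. Integration over $(-1,1)$ gives
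$$\int\varphi=1,\qquad\int w=1-\frac1G,\qquad\int\frac{\varphi^2}w=I_0,\qquad\int\frac{\varphi'^2}w=I_1-\frac{J^2}G .$$
Since $|X_t(\theta)|\le|\sin\theta|/(1-t)$, we also have
$$-\int\frac{x\varphi\varphi'}{w}=\int X_t(\theta)\sin\theta\;\varphi\,dx\le\frac1{1-t}\int\varphi\sin^2\theta\,dx=C.\tag{3.4}$$

Continue $\varphi$ linearly from its boundary value $J/(2G)$ to zero on two intervals of length $\delta$, and put $w=|\varphi'|/J$ there. This adds $1/G$ to $\int w$ and $J^2/G$ to $\int\varphi'^2/w$. It changes the other integrals by $O(\delta)$. Rescale to $[-1,1]$, normalize, and take $\delta$ small. The first two estimates follow. The third follows from $z\varphi-\varphi^\sharp=(z-1)\varphi-x\varphi'$ and $|x|\le1$. ∎

Next we describe how a variable is added. The construction is the familiar one by successive independent proportions (compare [4]).

Let $(\varphi,w)$ be a pair on $E_k$, let $\gamma>2$, and let $s$ be 1 or 2. Write $\rho=\sqrt{1-y^2}$, and let $\langle\cdot\rangle$ denote the mean on $(-1,1)$ with weight $\rho^\gamma$. The *extension of type $(\gamma,s)$* is the pair
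$$\Phi(x,y)=c\,\rho^{\gamma-k}\varphi(x/\rho),\qquad W(x,y)=c'\rho^{\gamma-s-k}w(x/\rho)$$
on $E_{k+1}$. Here $c$ and $c'$ are normalizing constants, and both functions vanish for $|y|\ge1$.

Let $[v,f]$ stand for the function $c\,\rho^{\gamma-k}v(y)f(x/\rho)$, and put $\psi=\gamma\varphi-\varphi^\sharp$. Differentiation gives
$$\Phi=[1,\varphi],\qquad\partial_j\Phi=[\rho^{-1},\partial_j\varphi],\qquad\partial_y\Phi=[-y\rho^{-2},\psi],\qquad(\gamma+1)\Phi-\Phi^\sharp=[\rho^{-2},\psi].\tag{3.5}$$
These functions are integrable, and $\int\Phi\,dx\to0$ as $|y|\to1$, so $\Phi$ is a test density. A change of variables shows that
$$\bigl([v_1,f_1],[v_2,f_2]\bigr)_W=\langle\rho^{-s}\rangle\,\langle\rho^sv_1v_2\rangle\,(f_1,f_2)_w .\tag{3.6}$$
The means will be evaluated with the identity
$$\int_{-1}^1\rho^{b-2}dy=\frac{b+1}b\int_{-1}^1\rho^b\,dy\qquad(b>0).\tag{3.7}$$

Put $\gamma_k=(\sigma_1+\dots+\sigma_k)/\sigma_k$ for $k\le d$, and $\gamma_k=\infty$ for $k>d$. Because the $\sigma_j$ are nonincreasing,
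$$\gamma_1=1,\qquad\gamma_{k+1}\ge\gamma_k+1 .\tag{3.8}$$

**LEMMA 3.2.** *Let $k<d$ and $\gamma=\gamma_{k+1}\ge4$. If some pair on $E_k$ is good at level $\gamma$, then some pair on $E_{k+1}$ is good at level $\gamma+1$.*

*Proof.* Form the extension of type $(\gamma,1)$, and let $b=\langle\rho^{-1}\rangle^2$. By (3.5)–(3.7),
$$\|\Phi\|_W^2=b\,\frac{\gamma+1}{\gamma+2}\|\varphi\|_w^2,\qquad\|\partial_j\Phi\|_W^2=b\|\partial_j\varphi\|_w^2,$$
$$\|\partial_y\Phi\|_W^2=\frac b{\gamma-1}\|\psi\|_w^2,\qquad\|(\gamma+1)\Phi-\Phi^\sharp\|_W^2=\frac{b\gamma}{\gamma-1}\|\psi\|_w^2 .$$

To estimate $b$, let $\Delta$ be the difference of two independent copies of $\log\rho$. Then $\langle\rho^s\rangle\langle\rho^{-s}\rangle$ is the expectation of $\cosh s\Delta$. For $s=2$ it equals $1+2/(\gamma(\gamma+3))$. Since $\cosh\Delta-1\le(\cosh2\Delta-1)/4$,
$$b\,\frac{\gamma+1}{\gamma+2}=\langle\rho\rangle\langle\rho^{-1}\rangle\le1+e,\qquad e=\frac1{2\gamma(\gamma+3)} .$$

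Thus the first condition in (3.2) may fail slightly. We restore it by replacing $W$ with
$$W'=(1-\lambda)W+\lambda\Phi,\qquad\lambda=\frac{3e}{2+5e}.$$
The function $\zeta/(1-\lambda+\lambda\zeta)$ is concave and increasing for $\zeta\ge0$. Apply Jensen's inequality to $\zeta=\Phi/W$ and the measure $\Phi\,dx\,dy$. Since $\bar K^2>5/3$, we obtain
$$\|\Phi\|_{W'}^2\le\frac{\bar K^2}{(1-\lambda)/(1+e)+\lambda\bar K^2}\le\bar K^2 .$$

Every other squared norm grows by at most the factor $1/(1-\lambda)$, and
$$\frac b{1-\lambda}\le\mu:=\frac{(2\gamma+1)(2\gamma+5)(\gamma+2)}{4\gamma(\gamma+1)(\gamma+3)} .$$
Since $\sigma_1+\dots+\sigma_k=(\gamma-1)\sigma_{k+1}$, the remaining two conditions follow from
$$\mu\Bigl[(\gamma-1)^2+\frac{(\gamma-0.65)^2}{\gamma-1}\Bigr]\le\gamma^2,\qquad\frac{\mu\gamma}{\gamma-1}(\gamma-0.65)^2\le(\gamma+0.35)^2 .$$
When the denominators are cleared, these become
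$$0.2\gamma^4+4.31\gamma^3-17.75\gamma^2-0.2525\gamma+5.775\ge0,$$
$$0.2\gamma^3+5.92\gamma^2-8.1425\gamma-5.695\ge0 .$$
The coefficients are exact. For $\gamma\ge4$, the first two terms of the first polynomial together exceed $20\gamma^2$, and those of the second exceed $26\gamma$. So both inequalities hold. ∎

It remains to start the induction.

**LEMMA 3.3.** *For some $k\le\min(3,d)$ there is a pair on $E_k$ which is good at a level $z$ with $4\le z\le\gamma_{k+1}$.*

*Proof.* We need the following values of the elementary functions (3.3). They are correct to within $10^{-4}$.

| $t$ | 0.50 | 0.51 | 0.52 | 0.53 | 0.55 | 0.60 | 2/3 |
|---|---|---|---|---|---|---|---|
| $I_0$ | 1.6980 | 1.6680 | 1.6392 | 1.6115 | 1.5593 | 1.4447 | 1.3206 |
| $I_1$ | 1.6538 | 1.6762 | 1.6991 | 1.7228 | 1.7722 | 1.9103 | 2.1352 |
| $C$ | 0.4922 | 0.4973 | 0.5026 | 0.5080 | 0.5193 | 0.5504 | 0.6002 |

We omit the factor $1+\varepsilon$ of Lemma 3.1, which is absorbed by the strict inequality $\bar K>K$.

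Suppose first that $\gamma_2\ge10$. By the table, $I_0=I_1$ at some $t_0\in(0.50,0.51)$. The identity $t^2I_0+J^{-2}I_1=1$ and (1.1) show that the common value is at most $K^2$.

By (3.4), $(1-t)C$ is the mean of $\sin^2\theta$ with weight $\cos\theta\,(1-t\cos\theta)^{-2}$. This mean decreases with $t$, because the ratio of the weights for a larger and a smaller $t$ increases with $\cos\theta$. Hence $C(t_0)\le(0.50/0.49)\,C(0.50)<0.503$. By (3.1),
$$Q(10)\le82K^2+9.054<(9.35)^2K^2 .$$
The pair of Lemma 3.1 with $t=t_0$ is therefore good at level 10.

Now suppose that $\gamma_2<10$. We take a pair of Lemma 3.1 and form its extension of type $(\gamma,2)$, which is a pair on $E_2$. When $k=3$ we follow this by an extension of type $(\gamma+1,2)$. Let $(\Phi,W)$ be the resulting pair on $E_k$, and put
$$\gamma'=\gamma+k-1,\qquad r=\frac{\gamma'}\gamma,\qquad L=r\,\frac{\gamma+2}{\gamma'+2},\qquad\Psi=\gamma'\Phi-\Phi^\sharp .$$
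Formulas (3.5)–(3.7) give
$$\|\Phi\|_W^2=L\|\varphi\|_w^2,\qquad(\Psi,\Phi)_W=r(\psi,\varphi)_w,\qquad\|\Psi\|_W^2=r^2\|\psi\|_w^2,$$
$$\|\partial_1\Phi\|_W^2=r\|\varphi'\|_w^2,\qquad\|\partial_j\Phi\|_W^2=\frac r\gamma\|\psi\|_w^2\quad(2\le j\le k).$$
It follows that
$$\|z\Phi-\Phi^\sharp\|_W^2=\|z\varphi-r\varphi^\sharp\|_w^2+(z-\gamma')^2(L-1)\|\varphi\|_w^2 .$$
Consequently the pair is good at a level $z\ge r$ if none of the following three numbers exceeds $K^2$:
$$P_1=LI_0,\qquad P_2=\frac{r\bigl(\sigma_1^2I_1+\gamma^{-1}Q(\gamma)\sum_{j=2}^k\sigma_j^2\bigr)}{(\sigma_1+\dots+\sigma_k)^2},\qquad P_3=\frac{r^2Q(z/r)+(z-\gamma')^2(L-1)I_0}{(z-0.65)^2}.$$

The condition on $P_2$ bounds a norm of $(\sigma_1,\dots,\sigma_k)$ by a linear function, so it defines a convex cone. When $k=2$ and $\gamma_2$ ranges over an interval, it need only be checked at the two ends. When $k=3$ and $\gamma_3\le4$, it need only be checked at $(1,1,1)$, $(2,1,1)$ and $(\frac32,\frac32,1)$.

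The next table gives our choices of the parameters and the resulting upper bounds for $P_1,P_2,P_3$.

| Case | $k$ | $t$ | $\gamma$ | $z$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|---|---|---|
| $7.5\le\gamma_2\le10$ | 2 | 0.52 | 9 | 8.5 | 1.670 | 1.671 | 1.622 |
| $5\le\gamma_2\le7.5$ | 2 | 0.53 | 6.5 | 6 | 1.664 | 1.671 | 1.606 |
| $3\le\gamma_2\le5$ | 2 | 0.55 | 4 | 4 | 1.671 | 1.655 | 1.626 |
| $2\le\gamma_2\le3,\ \gamma_3\ge4$ | 2 | 0.60 | 2.5 | 4 | 1.655 | 1.623 | 1.566 |
| $\gamma_3\le4$ | 3 | 2/3 | 2.5 | 4 | 1.646 | 1.583 | 1.618 |

By (3.8), the cases are exhaustive and $z\le\gamma_{k+1}$ in each of them. By (3.1), all the bounds are less than $K^2$. ∎

Start with the pair of Lemma 3.3. In view of (3.8), Lemma 3.2 can be applied repeatedly until we reach a good pair on $E_d$. Hence $h(\sigma)\le\bar K\operatorname{tr}\sigma$ for every $\bar K>K$. This completes the proof of Theorems 3.2 and 3.1. ∎

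## 4. Stencils for which a linear scheme is optimal

The stencils are called *nested* if, of any two, one contains the other. This includes the case treated in [5, 10, 16], where each stencil contains all the data.

**THEOREM 4.1.** *Let $T_1,\dots,T_m$ be given. Then $D_{\rm lin}=D_{\rm opt}$ for every problem with these stencils if and only if the stencils are nested.*

*Proof.* The sufficiency is a consequence of Arveson's formula. Suppose that $T_1\subset\dots\subset T_m$. Let $B_0=B$, and let $B_k$ be the subspace on which the data in $T_k$ vanish. Let $\Sigma_k$ be the span of $m_{k+1},\dots,m_m$, and let $\Pi_k$ be the orthogonal projection onto $\Sigma_k^\perp$.

The operators $MAN$ with $A\in\mathcal A$ are exactly those which map $B_k$ into $\Sigma_k$ for $0\le k\le m$. The distance formula of [1], applied to the nest of subspaces $B_k\oplus\Sigma_k$, states that the distance from $S$ to these operators is
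$$D_{\rm lin}=\max_{0\le k\le m}\|\Pi_kS|_{B_k}\| .$$
If $u$ is a unit vector in $B_k$, then every scheme satisfies $\Pi_kMa(Nu)=\Pi_kMa(-Nu)$. Hence $\|\Pi_kSu\|\le D[a]$, and $D_{\rm lin}\le D_{\rm opt}$.

For the necessity, consider first the stencils $\{1\}$ and $\{2\}$. Let $B=\Sigma$ be the plane with the norm $\|(s,t)\|^2=s^2+st+t^2$. Let $S=I$ and $N(s,t)=(s,t)$, and define $m_1$ and $m_2$ by
$$(u,m_1)=2t-s,\qquad(u,m_2)=2s-t\qquad\text{for }u=(s,t).$$
For a linear scheme $a=(\alpha s,\beta t)$, the product $(u,Ma)$ equals $\alpha+\beta$ at $(1,1)$ and $-3(\alpha+\beta)$ at $(1,-1)$. At one of these points it is nonpositive, and there $\|u-Ma\|\ge\|u\|$. Thus $D_{\rm lin}=1$.

On the other hand, let $a=\varepsilon(4s-5s^3,\,4t-5t^3)$. A direct calculation shows that
$$(u,Ma)=\varepsilon(1+5s^2t^2)\qquad\text{when }\|u\|=1 .$$
So $\|u-Ma\|^2\le1-\varepsilon+O(\varepsilon^2)$ in a fixed neighborhood of the boundary of the unit ball. In the rest of the ball, $\|u\|$ is bounded away from 1. Therefore $D[a]<1$ for small $\varepsilon>0$.

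If general stencils are not nested, there are $j\in T_i\setminus T_{i'}$ and $j'\in T_{i'}\setminus T_i$. We use the above problem for the data $j,j'$ and the coefficients $i,i'$. We take the other data to be new orthogonal coordinates of $B$, on which $S$ vanishes, and the other interpolating elements to be new orthonormal vectors of $\Sigma$. Then again $D_{\rm opt}<1=D_{\rm lin}$. ∎

## 5. Error bounds for adaptive schemes

In a *$q$-probe scheme*, each coefficient $a_i$ reads at most $q$ components of $\nu$, one after another. The choice of the next component, and the final value of $a_i$, are Borel functions of the values which that coefficient has already read. The union of the possible stencils of one coefficient may contain all the data, so Theorem 3.1 does not provide a sparse matrix.

**THEOREM 5.1.** *Suppose that $m_1,\dots,m_m$ are orthonormal. For every $q$-probe scheme $a$ there is a matrix $A$ with at most $q(q+2)m$ nonzero entries such that*
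$$\|S-MAN\|\le13\,D[a].$$

We use the following theorem of Marcus, Spielman, and Srivastava [9, Theorem 1.4]. Let $v_i$ be finitely many independent random vectors in a finite-dimensional Hilbert space, each with finitely many values. If $\sum\mathbb E\,v_i\otimes v_i=I$ and $\mathbb E\|v_i\|^2\le\epsilon$ for all $i$, then $\|\sum v_i\otimes v_i\|\le(1+\sqrt\epsilon)^2$ with positive probability. By adjoining short constant vectors, one may replace the equality in the hypothesis by $\le$.

The first part of the proof uses two known ideas. One is the use of a Gaussian measure to bound a worst-case error from below, as in Juditsky and Nemirovski [8]. The other is the behavior of such a measure under adaptive observation, as in Wasilkowski and Woźniakowski [15].

*Proof.* Let $D>D[a]$. Write $(Nu)_j=(n_j,u)$ and $s_i=S^*m_i$, and let $H$ be the span of these elements. Let $\mathcal E_i$ be the set of vectors $s_i-\sum\alpha_jn_j$ with at most $q$ nonzero $\alpha_j$. Put $\theta=1/((q+1)m)$. For a positive semidefinite operator $X$ on $H$ of trace 1, let
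$$b_i=\min_{e\in\mathcal E_i}\bigl((X+\theta I)e,e\bigr).$$
We claim that
$$\sum_i b_i\le\frac{81}\pi D^2 .\tag{5.1}$$

Let $Y$ and $Z$ be independent centered Gaussian vectors in $H$ with covariances $X$ and $I$, and let $U=Y+\sqrt\theta Z$. Run the scheme on the data $NU/\sqrt6$, and put
$$\epsilon_i=(s_i,U)-\sqrt6\,a_i(NU/\sqrt6).$$
Condition successively on the values read by the $i$-th coefficient. Then $a_i$ is fixed, while $(s_i,U)$ is Gaussian with variance at least $b_i$. Hence, if $b_i>0$, we have $\mathbb P(|\epsilon_i|\le z)\le z\sqrt{2/(\pi b_i)}$. It follows that the integral of $\epsilon_i^2$ over any event of probability $p$ is at least $\pi p^3b_i/6$.

The norm of $U$ may be very large, but the scheme sees only a small part of it. Let $V$ be the random subspace spanned by all the $n_j$ which are read and by all the $s_i$. Its dimension is at most $1/\theta$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put $u=Y+\sqrt\theta\,\Pi_VZ$. The element $u$ produces the same readings and the same $\epsilon_i$ as $U$.

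Given $Y$, let the coefficients do their reading in turn, orthonormalize the $n_j$ in the order in which they are read, and then do the same with the $s_i$. Each new basis vector is determined by the coordinates of $Z$ along the preceding ones. The next coordinate of $Z$ is therefore conditionally standard normal. Hence $\mathbb E(\Pi_VZ\mid Y)=0$ and $\mathbb E\|\Pi_VZ\|^2\le1/\theta$, so that $\mathbb E\|u\|^2\le2$.

The event $\|u\|^2\le6$ thus has probability $p\ge2/3$. On this event $\sum\epsilon_i^2\le6D^2$. Consequently $\pi p^3\sum b_i/6\le6pD^2$, which gives (5.1).

We now apply the minimax theorem to $\operatorname{tr}((X+\theta I)F)$, where $F$ ranges over the convex hull of the operators $\sum e_i\otimes e_i$ with $e_i\in\mathcal E_i$. Put $\Delta=26D^2$. Since $81/\pi<26$, we obtain random vectors $e_i\in\mathcal E_i$, with finitely many values, such that
$$\sum\mathbb E\,e_i\otimes e_i\le\Delta I,\qquad\sum\mathbb E\|e_i\|^2\le(q+1)m\Delta .$$

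Let $r_i$ be the least positive integer with $\mathbb E\|e_i\|^2\le r_i\Delta$. Then $\sum r_i\le(q+2)m$. Let $\bar e_i$ be the average of $r_i$ independent copies of $e_i$, taken independently for different $i$. We have
$$\sum\mathbb E\,\bar e_i\otimes\bar e_i\le\Delta I,\qquad\mathbb E\|\bar e_i\|^2\le\|\mathbb Ee_i\|^2+\Delta\le2\Delta .$$
By the theorem quoted above, some outcome satisfies $\|\sum\bar e_i\otimes\bar e_i\|\le(1+\sqrt2)^2\Delta$. For this outcome $\bar e_i=s_i-\sum_jA_{ij}n_j$, where the $i$-th row of $A$ has at most $qr_i$ nonzero entries.

For $\|u\|\le1$, the component of $Su$ orthogonal to the range of $M$ has norm at most $D$. Therefore
$$\|Su-MANu\|^2\le D^2+\sum(\bar e_i,u)^2\le\bigl(1+26(1+\sqrt2)^2\bigr)D^2<169D^2 .$$
There are only finitely many patterns of nonzero entries, so we may let $D$ decrease to $D[a]$. ∎

## 6. Examples

**EXAMPLE 6.1.** Let $Su$ be the solution of the boundary value problem considered in [17],
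$$-w''+c(x)w=u,\qquad w(0)=w(1)=0,$$
where $c$ is bounded and nonnegative. Take $B=\Sigma=H_0^1(0,1)$. Let the data be the values of $u$ at the interior points of a mesh, and let the $m_i$ be the corresponding hat functions.

If $T_i=\{j:|i-j|\le r\}$, then $D_{\rm lin}$ is the minimum of a convex function over the band matrices of half-width $r$. By Theorem 3.1, no rule on these stencils, whatever switches or limiters it contains, has a worst-case error below $0.773\,D_{\rm lin}$. The constant does not depend on the mesh, on $r$, or on $c$.

The same conclusion holds for linear partial differential equations whenever $S$ and $N$ are bounded in the chosen Hilbert norms. In particular, along any sequence of meshes and prescribed stencils, the best linear and the best nonlinear schemes converge at the same rate.

**EXAMPLE 6.2.** We show that the exponent 2 in Theorem 5.1 cannot be replaced by one smaller than $8/7$, even if 13 is replaced by a larger constant.

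Let $R\ge2$ and $k\ge R^4$ be integers. Choose a prime $L\ge k$, and let $m=L^2$. An element $u$ of $B$ consists of real numbers $g_{jl}$ and $v_{ij}$, where $1\le j\le k$, $1\le l\le R$ and $1\le i\le m$. Write
$$g_j=\sum_lg_{jl},\qquad x=k^{-1/2}\sum_jg_j,\qquad v_i=(v_{i1},\dots,v_{ik}),$$
and define
$$\|u\|^2=x^2+\frac1{mk}\sum_{j,l} g_{jl}^2+\frac1m\sum_i|v_i|^2 .$$
The data are all the $g_{jl}$ and all the $y_{ij}=g_j+v_{ij}$. Thus $g_j$ can be read exactly with $R$ probes, or inexactly with one.

Let $\Sigma$ be $\mathbb R^m$ with the root mean square norm, let the $m_i$ be the normalized coordinate vectors, and let $Su=(x,\dots,x)$. Each coefficient amounts to an estimate of $x$.

*An adaptive scheme.* We round the data with a dither, a device due to Roberts [13]. Put $\delta=R^{2/3}k^{-1/6}\le1$. Identify $i$ with a pair $(\alpha,\beta)$ of residues modulo $L$, and let $\theta_{ij}$ be the fractional part of $(\alpha+j\beta)/L$. When $i$ is chosen uniformly at random, the numbers $\theta_{i1},\dots,\theta_{ik}$ are pairwise independent and uniform on the multiples of $1/L$ in $[0,1)$. Let
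$$[y]_{ij}=\delta\lfloor y/\delta+\theta_{ij}\rfloor .$$

The $i$-th coefficient reads $y_{i1},\dots,y_{ik}$. It calls $j$ *doubtful* if $y_{ij}/\delta+\theta_{ij}$ is within $1/R$ of an integer. If more than $7k/R$ indices are doubtful, its estimate is 0. Otherwise it reads $g_j$ exactly for each doubtful $j$ and puts it in the place of $y_{ij}$. Its estimate is then the point of $[-1,1]$ nearest to $k^{-1/2}\sum_j[y_{ij}]_{ij}$. This takes at most $q=8k$ probes.

Fix $u$ with $\|u\|\le1$. As $i$ varies, $[g_j]_{ij}-g_j$ has mean at most $\delta/L$ in absolute value and variance at most $\delta^2/4$. By pairwise independence, the mean square of
$$d_i=k^{-1/2}\sum_j[g_j]_{ij}-x$$
is at most $\delta^2$.

A rounded value used by the scheme can differ from $[g_j]_{ij}$ only if $|v_{ij}|>\delta/R$. The difference is then at most $\delta+|v_{ij}|\le2R^2v_{ij}^2/\delta$. Since $R^2/\sqrt k=\delta^3$, a coefficient with at most $7k/R$ doubtful indices has error at most
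$$|d_i|+\min\bigl(2,\ 2\delta^2|v_i|^2\bigr).$$
The square of this is at most $2d_i^2+8\delta^2|v_i|^2$, whose mean is at most $10\delta^2$.

If $j$ is doubtful, then either $g_j/\delta+\theta_{ij}$ is within $2/R$ of an integer, or $|v_{ij}|>\delta/R$. The first event has probability at most $5/R$. By Chebyshev's inequality, it occurs for more than $6k/R$ indices with probability at most $5R/k$. By Markov's inequality, the second occurs for more than $k/R$ indices with probability at most $R^3/(\delta^2k)$. These two probabilities add up to at most $6\delta^2$, and the estimate 0 has error at most 1. Altogether,
$$D[a]\le4\delta .\tag{6.1}$$

*Linear schemes.* Suppose that $A$ has at most $kRm/4$ nonzero entries, and let $D$ be its error. The error of the $i$-th estimate is a linear functional
$$\ell_i(u)=\sum_{j,l} c_{jl}g_{jl}-\sum_{i',j}\beta_{i'j}v_{i'j},\qquad c_{jl}=k^{-1/2}-\alpha_{jl}-\sum_{i'}\beta_{i'j},$$
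where $\alpha_{jl}$ and $\beta_{i'j}$ are the weights which this estimate gives to the data. Let $\bar c_i$ be the mean of its $c_{jl}$.

Take $v=0$ and all $g_{jl}$ equal, with $x=1$. Then $\|u\|^2\le2$, so the mean of $k\bar c_i^{\,2}$ over $i$ is at most $2D^2$. At least half of the rows have at most $kR/2$ nonzero entries. Among them we can therefore fix one with $\sqrt k\,|\bar c_i|\le2D$.

We have $|\ell_i(u)|\le\sqrt m\,D\|u\|$ for all $u$. Taking $g=0$ gives $\sum\beta_{i'j}^2\le D^2$. Taking $v=0$ and $x=0$ gives $|c_{jl}-\bar c_i|\le D/\sqrt k$. Hence $|c_{jl}|\le3D/\sqrt k$.

For at least $k/2$ values of $j$, some $\alpha_{jl}$ vanishes. For these values $\sum_{i'}\beta_{i'j}\ge(1-3D)/\sqrt k$. By Schwarz's inequality,
$$\tfrac12(1-3D)\sqrt k\le\sum|\beta_{i'j}|\le D\sqrt{kR/2},$$
so that $D\ge1/(3+\sqrt{2R})\ge1/(5\sqrt R)$.

Comparison with (6.1) shows that every linear scheme with at most $qRm/32$ nonzero entries has an error of at least
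$$\tfrac1{20}\,k^{1/6}R^{-7/6}\,D[a].$$
Take $R$ to be a small multiple of $k^{1/7}$. Then for every $\Lambda$ there is a $c>0$ such that, for arbitrarily large $q$, a linear scheme with error at most $\Lambda D[a]$ needs more than $c\,q^{8/7}m$ nonzero entries.

## Bibliography

1. W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20 (1975), pp. 208–233.
2. N.S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* 11 (1971), pp. 244–249.
3. J. Cheeger. A lower bound for the smallest eigenvalue of the Laplacian. In *Problems in Analysis*, Princeton Univ. Press, Princeton, 1970, pp. 195–199.
4. R.J. Connor and J.E. Mosimann. Concepts of independence for proportions with a generalization of the Dirichlet distribution. *J. Amer. Statist. Assoc.* 64 (1969), pp. 194–206.
5. C. Davis, W.M. Kahan, and H.F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.* 19 (1982), pp. 445–469.
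6. A. Gattami, B. Bernhardsson, and A. Rantzer. Robust team decision theory. *IEEE Trans. Automat. Control* 57 (2012), pp. 794–798.
7. M. Golomb and H.F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, Univ. of Wisconsin Press, Madison, 1959, pp. 117–190.
8. A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46 (2018), pp. 1603–1629.
9. A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182 (2015), pp. 327–350.
10. C.A. Micchelli and T.J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, New York, 1977, pp. 1–54.
11. S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30 (1978), pp. 311–328.
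12. R. Radner. Team decision problems. *Ann. Math. Statist.* 33 (1962), pp. 857–881.
13. L.G. Roberts. Picture coding using pseudo-random noise. *IRE Trans. Inform. Theory* 8 (1962), pp. 145–154.
14. G. Strang. Maximal flow through a domain. *Math. Programming* 26 (1983), pp. 123–143.
15. G.W. Wasilkowski and H. Woźniakowski. Can adaption help on the average? *Numer. Math.* 44 (1984), pp. 169–190.
16. H.F. Weinberger. On optimal numerical solution of partial differential equations. *SIAM J. Numer. Anal.* 9 (1972), pp. 182–198.
17. H.F. Weinberger. Optimal numerical approximation of a linear operator. *Linear Algebra Appl.* 52/53 (1983), pp. 717–737.
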